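# Flow Metrics Beyond the Logarithmic Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow metrics of Bornstein and Vempala relax the linear orderings of $n$ vertices by a polynomial-size linear program, with integrality gap $\Theta(\log n)$ for minimum linear arrangement. We show that adding $n^{2r}$ explicit linear inequalities lowers the gap to $O(\log n/\sqrt{\log r})$ on every weighted graph, for $2\le r\le n^{1/(\log\log n)^2}$. The same inequalities lower the gap of the Leighton–Rao relaxation of uniform sparsest cut to $O(\log n/\sqrt{\log r})$, for $2\le r\le n$. Hence linear programs of subexponential size attain the semidefinite bounds $O(\sqrt{\log n}\log\log n)$ and $O(\sqrt{\log n})$ for these two problems. Conversely, a relaxation of the orderings that has at most $n^r$ inequalities, chosen independently of the graph, has gap $\Omega(\log n/r)$ for linear arrangement. Such relaxations can therefore achieve gap $o(\log n)$ exactly when their size is allowed to be superpolynomial.

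## 1 Introduction

Two kinds of relaxation have been used to cut and order graphs. Linear programs over metrics give a factor $O(\log n)$ for uniform sparsest cut [18] and minimum linear arrangement [25], and recently for cutwidth and pathwidth [1]. Semidefinite programs give $O(\sqrt{\log n})$ for uniform sparsest cut [3] and $O(\sqrt{\log n}\log\log n)$ for linear arrangement [9,13].

Bornstein and Vempala [5] expressed several ordering problems over one polyhedron, that of *flow metrics*. They closed by proposing to strengthen it with further linear constraints, in the hope of better guarantees. This raises a basic question. Can linear constraints improve on $\log n$ for all graphs, and how many are needed?

For general graphs, previous work on this question is mostly negative. Charikar, Makarychev and Makarychev [10] proved gaps of order roughly $\sqrt{\log n/\log r}$ for sparsest cut after $r$ Sherali–Adams rounds. Following [2], they also showed that a metric whose $k$-point subsets embed in $\ell_1$ embeds with distortion $O(\log(n/k))$ [11]. That bound improves on $\log n$ only when $k=n^{1-o(1)}$. Positive results for local linear programs are known for maximum cut [15,23]. We know of no earlier $o(\log n)$ bound, for uniform sparsest cut or linear arrangement, from a linear program of size $2^{n^{o(1)}}$.

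In this paper we give one. We add the negative-type inequalities on $2r$ points to the flow polyhedron, with no new variables. For $2\le r\le n^{1/(\log\log n)^2}$, the gap for linear arrangement becomes $O(\log n/\sqrt{\log r})$ (Theorem 4.1). This is $o(\log n)$ however slowly $r$ grows, and it reaches $O(\sqrt{\log n}\log\log n)$ at size $2^{n^{o(1)}}$. For uniform sparsest cut the same bound holds for $2\le r\le n$ (Theorem 4.2). It interpolates between the theorems of Leighton and Rao and of Arora, Rao and Vazirani. These results concern the values of the linear programs. We do not claim new polynomial-time ratios.

The proof plays two facts about random walks against each other. If a metric has no well-spread Lipschitz map into Euclidean space, duality produces a rapidly mixing walk with short steps. Markov type [4,21] says that this walk moves slowly. The new inequalities say that it moves a constant fraction of the diameter within an $O(1/\log r)$ fraction of its mixing time. The combination of duality with Markov type is due to Naor [20], and the second fact adapts the "spider" argument of O'Donnell and Schramm [23]. To pass from cuts to orderings without losing a factor $\log\log n$, we treat scales of high and low volume growth differently.

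We also prove that superpolynomial size is necessary for linear arrangement, for every relaxation whose constraints do not depend on the graph (Theorem 5.1). In particular, the capacity variables suggested in [5] improve the gap by at most a constant factor.

Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences. Balls are closed, and $n$ is sufficiently large.

## 2 A stronger relaxation for linear orderings

We recall the program (FP) of [5]. For each ordered pair of distinct vertices $u,v$ there is a nonnegative flow $f^{u,v}$ from $u$ to $v$ in the complete digraph on $V$. Let $g_w^{u,v}=\sum_i f^{u,v}_{i,w}$ and $d_f(u,v)=\sum_w g_w^{u,v}$. For distinct $u,v,w$, the constraints are

$$g_v^{u,v}+g_u^{v,u}=1,\qquad d_f(u,v)+d_f(v,w)\ge d_f(u,w),$$
$$(g_w^{u,v}+g_w^{v,u})+(g_u^{v,w}+g_u^{w,v})+(g_v^{w,u}+g_v^{u,w})=1 .$$

An ordering gives a solution by sending each flow from left to right along the line.

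Put $d(u,v)=d_f(u,v)+d_f(v,u)$ and $d(u,u)=0$. Then $d$ is a metric whose nonzero distances are at least $1$. By [5, Theorem 2.2], the distances between the unordered pairs of a set $S$ sum to at least $\binom{|S|}{3}$. So $S$ has diameter at least $(|S|-2)/3$, and

$$|B(x,\Delta)|\le 6\Delta+2. \tag{1}$$

**Definition 2.1** *A metric $d$ is* $r$-negative *if for all points $x_1,\dots,x_r,y_1,\dots,y_r$, repetitions allowed,*

$$\sum_{i,j}d(x_i,x_j)+\sum_{i,j}d(y_i,y_j)\le 2\sum_{i,j}d(x_i,y_j). \tag{2}$$

*The program* $(\mathrm{FP}_r)$ *consists of* (FP) *and these $n^{2r}$ inequalities.*

For a cut with $a$ of the $x_i$ and $b$ of the $y_i$ on one side, the slack in (2) is $2(a-b)^2$. Thus (2) holds for sums of cuts, including path metrics. It also holds for any metric whose $2r$-point subsets embed isometrically in $\ell_1$.

Fix $r\ge2$ and write $K=\sqrt{\ln r}$. The following is our main geometric result.

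**Theorem 2.2** *Let $d$ be an $r$-negative metric on a finite set $V$. Let $\Delta>0$ and $\emptyset\ne Z\subseteq V$ satisfy:*

(a) *$Z$ has diameter at most $8\Delta$;*

(b) *each ball of radius $\Delta/2$ centered in $Z$ contains at most $|Z|/20$ points of $Z$;*

(c) *$Z$ is covered by $M$ balls of radius $\Delta/25$ centered in $Z$.*

*Put $p=2+\ln M$ and $\beta=\sqrt p+p/K$. Then there is a map $h$ from $V$ to a Euclidean unit sphere such that*

$$\|h(u)-h(v)\|\le C\beta\,\frac{d(u,v)}{\Delta}\quad(u,v\in V),\qquad \mathbb E_{u,v\in Z}\|h(u)-h(v)\|^2\ge\frac1{200}.$$

For the proof, scale so that $\Delta=1$. Let $\varphi$ send each point of $V$ to a nearest one of the $M$ centers.

**Lemma 2.3** *Let $(X_t)$ be a stationary reversible continuous-time chain on $V$, with stationary distribution $\nu$ and spectral gap at least $1$. Suppose that $D=\mathbb E_{u,v\sim\nu}\,d(\varphi u,\varphi v)\ge1/3$. Then for some $t_0=O(1+p/K^2)$,*

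$$\mathbb E\,d(\varphi X_0,\varphi X_{t_0})\ge D/2 .$$

**Proof.** For signed measures on the centers, define $Q(\sigma,\sigma')=-\sum_{a,b}\sigma(a)\sigma'(b)d(a,b)$. Draw the $x_i$ independently from a distribution $\mu_1$ and the $y_i$ from $\mu_2$. Taking expectations in (2) and using (a) gives $Q(\mu_1-\mu_2,\mu_1-\mu_2)\ge-16/r$. By scaling,

$$Q(\sigma,\sigma)\ge-64/r\quad\text{whenever $\sigma$ has total mass $0$ and }\|\sigma\|_1\le4. \tag{3}$$

Let $\kappa(t)=1-\mathbb E\,d(\varphi X_0,\varphi X_t)/D$. Let $P_t$ be the transition kernel, and let $\sigma_x^t$ be the image of $P_t(x,\cdot)-\nu$ under $\varphi$. By reversibility,

$$\mathbb E_{x\sim\nu}\,Q(\sigma_x^s,\sigma_x^t)=D\,\kappa(s+t).$$

Suppose $\kappa(t)\ge0$. Apply (3) to $\kappa(t)\sigma_x^0-\sigma_x^t$ and average over $x$. Since $\kappa(0)=1$, we obtain

$$\kappa(2t)\ge\kappa(t)^2-192/r. \tag{4}$$

Let $T$ be the largest power of two with $4^T\le r/96$, or $T=1$ if there is none. Then $T=\Theta(K^2)$. Set $t_0=2+\ln(24M)/T$, and suppose $\kappa(t_0)\ge1/2$. By (4) and induction, $\kappa(2^it_0)\ge2\cdot4^{-2^i}$ for all $2^i\le T$. In particular $\kappa(Tt_0)\ge 2\cdot4^{-T}$.

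On the other hand, let $\nu_a=\nu(\varphi^{-1}(a))$. The spectral gap gives

$$\big|\Pr[\varphi X_0=a,\ \varphi X_t=b]-\nu_a\nu_b\big|\le e^{-t}\sqrt{\nu_a\nu_b}.$$

Summing over the centers gives $|\kappa(t)|\le 8Me^{-t}/D\le24Me^{-t}$. Hence $\kappa(Tt_0)\le e^{-2T}<2\cdot4^{-T}$, a contradiction. $\square$

We use the following theorem of Naor, Peres, Schramm and Sheffield [21]. If $(Y_k)$ is a finite stationary reversible chain and $\Phi$ maps its states to $\ell_p$, with $p\ge2$, then

$$\mathbb E\|\Phi(Y_k)-\Phi(Y_0)\|_p^2\le16(p-1)\,k\;\mathbb E\|\Phi(Y_1)-\Phi(Y_0)\|_p^2. \tag{5}$$

**Lemma 2.4** *For every $W\subseteq Z$ with $|W|\ge0.9|Z|$, there is a $1$-Lipschitz map $\psi:V\to\ell_2$ with $\mathbb E_{u,v\in W}\|\psi(u)-\psi(v)\|^2\ge c/\beta^2$.*

**Proof.** By (b), the average distance in $W$ is at least $17/36$. By (c), every $u\in W$ has $d(u,\varphi u)\le0.04$. Let $\nu$ have full support on $V$ and be close enough to the uniform distribution on $W$ that

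$$D\ge0.38,\qquad \mathbb E_\nu\, d(u,\varphi u)\le0.045 .$$

By compactness, it suffices to prove the lemma with $u,v$ drawn from such a $\nu$.

Let $\theta$ be the maximum of $\mathbb E_{u,v\sim\nu}\|\psi(u)-\psi(v)\|^2$ over $1$-Lipschitz maps $\psi$. This is a strictly feasible semidefinite program. Its dual gives symmetric weights $a_{uv}\ge0$ with $\sum_{u,v}a_{uv}d(u,v)^2=\theta$ and

$$\sum_{u,v}a_{uv}(F(u)-F(v))^2\ge\mathbb E_{u,v\sim\nu}(F(u)-F(v))^2\qquad\text{for all }F:V\to\mathbb R.$$

The chain $(X_t)$ with jump rates $a_{uv}/\nu(u)$ is therefore reversible and has spectral gap at least $1$.

Let $\Phi(u)\in\mathbb R^M$ list the distances from $u$ to the centers. Then

$$d(\varphi u,\varphi v)\le d(u,\varphi u)+d(v,\varphi v)+\|\Phi(u)-\Phi(v)\|_\infty .$$

By Lemma 2.3, $\mathbb E\|\Phi(X_{t_0})-\Phi(X_0)\|_\infty\ge0.19-0.09=0.1$.

We also have $\|\Phi(u)-\Phi(v)\|_p\le M^{1/p}d(u,v)\le e\,d(u,v)$. Write $X_{t_0}$ as a discrete-time reversible chain run for a Poisson number of steps. Then (5) gives

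$$0.01\le\mathbb E\|\Phi(X_{t_0})-\Phi(X_0)\|_p^2\le16e^2\,p\,t_0\,\theta .$$

Since $pt_0=O(\beta^2)$, the lemma follows. $\square$

**Proof of Theorem 2.2.** Consider the matrices $A(u,v)=\|\psi(u)-\psi(v)\|^2$, where $\psi:V\to\ell_2$ is $C\beta$-Lipschitz. They form a compact convex set. By Lemma 2.4, we can choose $C$ so that each $W$ as above has a matrix in this set with $\mathbb E_{u,v\in W}A(u,v)\ge1$. The minimax theorem gives

$$\max_A\ \mathbb E_{u,v\in Z}\min\{A(u,v),1\}=\min_{\omega\in[0,1]^{Z\times Z}}\ \max_A\ \mathbb E_{u,v\in Z}\,[\,\omega A+1-\omega\,].$$

We claim that this value is at least $0.01$. Fix $\omega$. We may assume $\mathbb E(1-\omega)\le0.01$. The set $W=\{u\in Z:\mathbb E_{z\in Z}\,\omega(u,z)\ge0.9\}$ then has at least $0.9|Z|$ points.

For $u,v\in W$, multiply the inequality $A(u,v)\le2A(u,z)+2A(v,z)$ by $\min\{\omega(u,z),\omega(v,z)\}$. This multiplier averages at least $0.8$ over $z\in Z$. Averaging over $z$, and then over $u,v\in W$, gives

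$$0.8\,\mathbb E_{u,v\in W}A\le\frac4{0.9}\,\mathbb E_{u,v\in Z}\,\omega A .$$

Thus $\mathbb E\,\omega A\ge0.18$ for a suitable $A$, proving the claim.

Take a maximizing $A$. The Gaussian kernel is positive semidefinite, so there are unit vectors with $\langle h(u),h(v)\rangle=e^{-A(u,v)/2}$. They satisfy

$$\tfrac12\min\{A(u,v),1\}\le\|h(u)-h(v)\|^2\le A(u,v).\qquad\square$$

## 3 Rounding algorithms

Let $d$ come from a solution of $(\mathrm{FP}_r)$. Our basic subroutine takes a set $S$ of $m\ge8$ vertices and returns a random *sweep* $F:S\to[0,1]$. Balls are always taken in $V$.

**Rounding Algorithm A**

(1) Let $\Delta$ be the least radius for which some ball $B(x,\Delta)$, $x\in S$, contains at least half of $S$. Put $s=\Delta/100$.

(2) If there are $A,A'\subseteq S$, each of size at least $m/100$, with $d(A,A')\ge s$, return $F(u)=\min\{d(u,A)/s,\,1\}$.

(3) Otherwise, let $b$ be a median of $|B(u,s)|$ over $u\in S\cap B(x,\Delta)$. Let $A$ consist of the points of $S\cap B(x,\Delta)$ with $|B(u,s)|\ge b$, and $A'$ of those with $|B(u,s)|\le b$. Put $Z=\{u\in A':d(u,A)<s\}$.

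(4) Choose a maximal set of centers in $Z$ at pairwise distances greater than $4s$. Obtain $h$ from Theorem 2.2.

(5) For a standard Gaussian vector $\xi$, put $F_0(u)=(1-2d(u,Z)/s)_+\,\langle\xi,h(u)\rangle$. Resample $\xi$ until there is an interval of length at least $c_1/2$ that has at least $c_1|Z|/8$ of the values $F_0(u)$, $u\in Z$, on each side, endpoints included. Map this interval affinely onto $[0,1]$, truncate, and return the result.

The absolute constant $c_1$ is specified in the proof below. To measure volume growth, define for each integer $j$

$$\gamma_j(y)=\ln\frac{|B(y,2^{j+3})|}{|B(y,2^{j-8})|}.\qquad\text{By telescoping,}\quad\sum_j\gamma_j(y)\le11\ln n. \tag{6}$$

**Lemma 3.1** *We have $\Delta\ge m/24$. The sweep always takes each of the values $0$ and $1$ on at least $cm$ vertices. Moreover, with $j=\lfloor\log_2\Delta\rfloor$, one of the following holds.*

*Low growth: for all distinct $u,v\in S$,*
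$$\mathbb E\exp\Big(\frac{\Delta\,|F(u)-F(v)|}{CK\,d(u,v)}\Big)\le C .$$

*High growth: for all $u,v\in S$,*
$$\mathbb E\,|F(u)-F(v)|\le C\,\frac{d(u,v)}{\Delta}\cdot\frac{\gamma_j(u)+\gamma_j(v)}{K}.$$

**Proof.** The bound on $\Delta$ follows from (1). If step (2) returns, $F$ is $(100/\Delta)$-Lipschitz and we are in the low growth case. Suppose it does not.

We first check the hypotheses of Theorem 2.2. Both $A$ and $A'$ have at least $m/4$ points. The set $A'\setminus Z$ is at distance at least $s$ from $A$, so it has fewer than $m/100$ points. Hence $|Z|\ge m/5$.

For $y\in S$, more than half of $S$ lies outside $B(y,3\Delta/4)$, by the choice of $\Delta$. Since step (2) failed, $B(y,\Delta/2)$ contains fewer than $m/100\le|Z|/20$ points of $S$. This is (b). Conditions (a) and (c) are immediate.

The balls of radius $2s$ around the $M$ centers are disjoint and lie in $B(x,2\Delta)$. Each has at least $b$ points, because each center is within $s$ of $A$. Thus $M\le|B(x,2\Delta)|/b$. If $d(y,Z)<s/2$, then $|B(y,s/2)|\le b$ and $B(x,2\Delta)\subseteq B(y,4\Delta)$. Consequently

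$$\ln M\le\gamma_j(y)\qquad\text{whenever }d(y,Z)<s/2. \tag{7}$$

Next we show that step (5) succeeds with constant probability. Let $Y=\mathbb E_{u,v\in Z}\min\{|F_0(u)-F_0(v)|,1\}$. Theorem 2.2 gives $\mathbb E_\xi Y\ge2c_1$ for an absolute constant $c_1>0$. So $Y\ge c_1$ with probability at least $c_1$. Let $I$ be the interval from the $\lceil c_1|Z|/8\rceil$-th smallest to the $\lceil c_1|Z|/8\rceil$-th largest value on $Z$. Since $Y\le c_1/2+|I|$, the event $Y\ge c_1$ implies success. This also proves the claim about the values $0$ and $1$.

Before conditioning on success, $F_0(u)-F_0(v)$ is a centered Gaussian with standard deviation $O(\beta\,d(u,v)/\Delta)$. Conditioning multiplies nonnegative expectations by at most $1/c_1$, and $|F(u)-F(v)|\le(2/c_1)|F_0(u)-F_0(v)|$.

If $\ln M\le K^2$, then $\beta=O(K)$ and we are in the low growth case. Otherwise $\beta=O(\ln M/K)$. Since $F(u)=F(v)$ unless $u$ or $v$ is at distance less than $s/2$ from $Z$, inequality (7) gives the high growth case. $\square$

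## 4 Approximation algorithms and guarantees

### 4.1 Minimum Linear Arrangement

The input is a graph $G=(V,E)$ with weights $w_e\ge0$. We seek a bijection $\tau:V\to\{1,\dots,n\}$ minimizing $\sum_{uv\in E}w_{uv}|\tau(u)-\tau(v)|$.

For a set $E'$ of edges, write $\operatorname{vol}(E')=\sum_{e\in E'}w_ed(e)$. For a set $S$ of vertices, $\operatorname{vol}(S)$ is the volume of the edges inside $S$. Given a sweep $F$ on $S$, let $\operatorname{cut}(x)$ be the weight of the edges inside $S$ that cross the *level* $x\in(0,1)$. We ignore the finitely many levels that are values of $F$.

**Algorithm**

(1) Minimize $\operatorname{vol}(E)$ over $(\mathrm{FP}_r)$, and start with $S=V$.

(2) If $|S|<8$, order $S$ arbitrarily. Otherwise obtain a sweep from Algorithm A.

(3) In the high growth case, cut at a lightest level. In the low growth case, cut at either one light level or a whole bucket of levels of similar weight, as specified in the proof.

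(4) Order the pieces by $F$, and recurse on each piece.

The use of buckets comes from Rao and Richa [25], and the reduction to $O(\log\log n)$ buckets from [9,13]. The telescoping sum (6) is used as in [12].

**Theorem 4.1** *For $2\le r\le n^{1/(\log\log n)^2}$, the integrality gap of* $(\mathrm{FP}_r)$ *for weighted minimum linear arrangement is $O(\log n/\sqrt{\log r})$.*

**Proof.** Every piece has at most $(1-c)|S|$ vertices, so the recursion has depth $O(\log n)$. Sets of size less than $8$ cost $O(\operatorname{vol}(E))$ in total, since $d\ge1$ on edges. For each larger set $S$, with $m=|S|$, we bound the final weighted length of the edges cut at $S$. Write $\ell_e=|F(u)-F(v)|$ for $e=uv$, so that

$$\int_0^1\operatorname{cut}(x)\,dx=\sum_{e\subseteq S} w_e\ell_e .$$

*High growth.* Fix a realization of $F$ for which $\sum w_e\ell_e$ is at most its expectation. A lightest level costs at most

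$$m\sum_{e\subseteq S}w_e\ell_e\le\frac CK\sum_{uv\subseteq S}w_{uv}\,d(u,v)\,\frac m\Delta\,\big(\gamma_j(u)+\gamma_j(v)\big).$$

Fix an edge and an integer $j$. Consider the sets in the recursion that contain this edge and have $\lfloor\log_2\Delta\rfloor=j$. Their sizes decrease geometrically and are at most $48\cdot2^j$, so their ratios $m/\Delta$ sum to $O(1)$. By (6), all high growth steps together cost $O(\log n/K)\operatorname{vol}(E)$.

*Low growth.* Put $\alpha=CK/\Delta$, with $C$ as in Lemma 3.1, and $\Lambda=3\ln\ln n$. Note that $\alpha m=O(K)$. The exponential moment bound gives

$$\mathbb E\,(\ell_e-\Lambda\alpha d(e))_+\le C\alpha\, d(e)/\ln^3n .$$

Fix a realization for which the weighted sum of these excesses is at most its expectation. Then every set $E'$ of edges inside $S$ satisfies

$$\sum_{e\in E'}w_e\ell_e\le\Lambda\alpha\operatorname{vol}(E')+C\alpha\operatorname{vol}(S)/\ln^3n. \tag{8}$$

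Let $\lambda_0=\alpha\operatorname{vol}(S)/\ln^2n$. If some level has $\operatorname{cut}(x)\le\lambda_0$, cut there. The cost is $O(K\operatorname{vol}(S)/\ln^2n)$.

Otherwise, (8) and Markov's inequality show that levels of total measure at least $1/2$ have

$$\lambda_0<\operatorname{cut}(x)\le 2(\Lambda+1)\lambda_0\ln^2n .$$

This range splits into $O(\log\log n)$ dyadic buckets. So for some $\lambda$, the levels with $\lambda<\operatorname{cut}(x)\le2\lambda$ have measure $\Omega(1/\log\log n)$. Cut at all of them, and let $E'$ be the set of edges cut.

The length of a cut edge is at most the total size of the pieces that it touches or passes over. An edge that touches or passes over a piece in this way crosses one of the two chosen levels bounding that piece. Hence the cost is at most $4\lambda m$.

Every edge crossing a chosen level belongs to $E'$, so $\sum_{e\in E'}w_e\ell_e=\Omega(\lambda/\log\log n)$. By (8),

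$$4\lambda m=O\big(K(\log\log n)^2\big)\operatorname{vol}(E')+O\big(K/\ln^2n\big)\operatorname{vol}(S).$$

Each edge is cut at most once and lies in $O(\log n)$ sets of the recursion. The whole ordering therefore costs

$$O\Big(\frac{\log n}{K}+K(\log\log n)^2\Big)\operatorname{vol}(E).$$

In the stated range of $r$, the first term dominates. $\square$

### 4.2 Uniform Sparsest Cut

Here we seek a nonempty proper subset $S$ minimizing $w(S,V\setminus S)/(|S|\,|V\setminus S|)$. The Leighton–Rao relaxation minimizes $\sum_ew_ed(e)$ over pseudometrics whose pairwise distances sum to $1$.

**Theorem 4.2** *For $2\le r\le n$, adding the inequalities* (2) *to the Leighton–Rao relaxation gives integrality gap $O(\log n/\sqrt{\log r})$.*

**Proof.** Let $d$ be feasible. Adding an arbitrarily small multiple of the discrete metric preserves (2), so we may assume that $d$ is a metric. Rescale so that $\mathbb E_{u,v\in V}\,d(u,v)=1$. It suffices to find a random function $F:V\to\mathbb R$ with

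$$\mathbb E|F(u)-F(v)|\le O(\log n/K)\,d(u,v)\quad\text{for all }u,v,\qquad \mathbb E\,\mathbb E_{u,v\in V}|F(u)-F(v)|\ge c .$$

Indeed, integrating over thresholds then shows that some threshold cut has the required sparsity.

Suppose that a ball $A$ of radius $1/4$ has at least $n/100$ points. Take $F=d(\cdot,A)$. From $d(u,v)\le F(u)+F(v)+1/2$ we get $\mathbb E_uF(u)\ge1/4$. Since $F$ vanishes on $A$, it has both properties.

Otherwise choose $x$ with $\mathbb E_v\,d(x,v)\le1$, and let $Z=B(x,2)$. Then $|Z|\ge n/2$, and Theorem 2.2 applies with $\Delta=1/2$ and $M\le n$. Here $\beta=O(\log n/K)$. Take $F=\langle\xi,h\rangle$ for a standard Gaussian vector $\xi$. $\square$

For any fixed $\delta>0$, this gives a linear program with at most $2^{n^\delta}$ inequalities and gap $O_\delta(\sqrt{\log n})$. The semidefinite relaxation of [3] implies all the inequalities (2), and it has gap $\Omega(\sqrt{\log n}/(\log\log n)^3)$ for infinitely many $n$ [24]. So at this end of the range our analysis is tight up to a power of $\log\log n$.

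## 5 The limits of polynomial size

A *polyhedral relaxation* of the orderings of $n$ vertices consists of a polyhedron $P$, a point $x^\tau\in P$ for each ordering $\tau$, and affine functions $d_{uv}$ with $d_{uv}(x^\tau)=|\tau(u)-\tau(v)|$. Its value on a graph is $\inf_{x\in P}\sum_{uv\in E}d_{uv}(x)$. Its *size* is the number of inequalities defining $P$. The numbers of variables and equations are unrestricted, but $P$ may not depend on the graph.

**Theorem 5.1** *For every integer $r\ge1$, every polyhedral relaxation of size at most $n^r$ has integrality gap $\Omega(\log n/r)$ for minimum linear arrangement, even on unweighted graphs of maximum degree $30$.*

We follow the strategy of lifting local distributions to arbitrary linear programs [8,17], using the dense restrictions of [14]. It has been applied to random constraint satisfaction in [7] and to cut problems with non-uniform demands in [6]. Those worst-case liftings hide a hard instance among many unused variables. We instead relabel an instance that occupies a constant fraction of the vertices. Notation in this section is independent of Sections 2–4.

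We may assume $r\le\log n$, since every gap is at least $1$. Put $R=600r$. Let $\Gamma=\{\pm1\}^m$, where $q=2^m\in[\log n,2\log n)$.

By [19], there is a $30$-regular graph $H$ on $[N]$, with $N=\Theta(n/q)$ and $qN\le n$, whose girth is $\Omega(\log N)$ and whose Laplacian has second eigenvalue at least $1$. Fix an integer $L=\Theta(\log n)$ such that the girth exceeds $2L+1$ and every ball of radius $L$ has at most $N^{1/10}$ vertices.

A labeling $s:E(H)\to\Gamma$ defines a *lift* of $H$ on $[N]\times\Gamma$. It has an edge between $(u,a)$ and $(v,as_{uv})$ for each $uv\in E(H)$ and $a\in\Gamma$.

**Lemma 5.2** *For some $s$, every linear arrangement of the lift costs $\Omega(n^2)$.*

**Proof.** The Laplacian form of the lift decomposes over the characters $\chi$ of $\Gamma$ into the forms $Q_\chi(f)=\sum_{uv}(f(u)-\chi(s_{uv})f(v))^2$.

Choose $s$ uniformly at random. For $\chi\ne1$ and $y\in\{\pm1\}^N$, Hoeffding's inequality shows that $y_uy_v\ne\chi(s_{uv})$ on at least a quarter of the edges, except with probability $e^{-15N/8}$. Fix $s$ for which this holds for all such $\chi$ and $y$.

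Given $f$, let $y$ be its sign vector and $a$ the mean of $|f|$. For $\chi\ne1$,

$$\|f-ay\|^2=\big\||f|-a\big\|^2\le Q_1(|f|)\le Q_\chi(f),$$
$$a^2N\le Q_\chi(ay)\le2Q_\chi(f)+120\|f-ay\|^2 .$$

Hence $\|f\|^2\le123\,Q_\chi(f)$, and the lift has a constant spectral gap. Each of the middle $qN/2$ prefix cuts of an ordering therefore has $\Omega(qN)$ edges. $\square$

The next lemma uses exponential clocks in the manner of Kleinberg and Tardos [16].

**Lemma 5.3** *For any signs $\epsilon:E(H)\to\{\pm1\}$, there are distributions on $\{\pm1\}^T$, for all $T\subseteq[N]$ with $|T|\le R$, that are consistent under restriction and satisfy:*

(i) *$\Pr[z_uz_v\ne\epsilon_{uv}]\le2R/L$ for each edge $uv$;*

(ii) *a vertex at distance at least $L$ from the rest of $T$ is uniform and independent of the rest.*

**Proof.** Let $e(A)$ be the least number of edges in a connected subgraph containing $A$, and let $\phi(x)=(1-x/L)_+^R$. For $\emptyset\ne B\subseteq T$, define

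$$\nu_T(B)=\sum_{B\subseteq A\subseteq T}(-1)^{|A\setminus B|}\phi(e(A)).$$

We claim that $\nu_T(B)\ge0$. It is zero if $e(B)\ge L$. Otherwise fix $v\in B$. Only sets inside the ball of radius $L$ around $v$ contribute, and this ball is a tree. For each $u\in T\setminus B$ in the ball, let $E_u$ be the set of edges on the path from $v$ to $u$ that are outside the subtree spanned by $B$. Summing over sets $A'$ of such vertices $u$, put

$$\Pi(y)=\sum_{A'}(-1)^{|A'|}\,y^{|\bigcup_{u\in A'}E_u|}.$$

Then $\nu_T(B)=(\Pi(\mathsf S)\phi)(e(B))$, where $\mathsf S\phi(x)=\phi(x+1)$.

If edges are open independently with probability $y$, then $\Pi(y)$ is the probability that every $E_u$ contains a closed edge. Examine the sets $E_u$ in turn, revealing edges of $E_u$ only until it is known to contain a closed one. This writes $\Pi(y)$ as a sum of terms $y^a(1-y)^b$ with $b<R$. Since $(-1)^b\phi^{(b)}\ge0$, we have $\mathsf S^a(1-\mathsf S)^b\phi\ge0$. This proves the claim.

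If $e(B)<L$, exactly two assignments to $B$ extend to satisfy the signs on the subtree it spans. Give each an independent exponential clock of rate $\nu_T(B)/2$. Each vertex takes its value from the first clock to ring whose set contains it. The total rate at each vertex is $\phi(0)=1$.

For $T'\subseteq T$, Möbius inversion gives $\sum_{B\cap T'=B'}\nu_T(B)=\nu_{T'}(B')$, so the distributions are consistent. For an edge $T=\{u,v\}$, each singleton has rate $1-\phi(1)\le R/L$, which gives (i). In (ii), the only set of positive rate containing the vertex is its singleton. $\square$

Apply Lemma 5.3 independently to each of the $m$ coordinates of $s$. The *support* of a character $\chi$ of $\Gamma^N$ is the set of vertices on which it depends, and $|\chi|$ is its size. Define a linear functional $\tilde{\mathbb E}$ on functions on $\Gamma^N$ as follows. On characters with $|\chi|\le R$ it is the expectation under these distributions, and on all others it is zero.

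A *relabeling* $\omega=(\pi,\sigma)$ consists of a permutation $\pi$ of $[N]$ and a vector $\sigma\in\Gamma^N$. It acts by $(\omega z)_{\pi(v)}=\sigma_vz_v$.

**Lemma 5.4** *Let $\eta=N^{-R/25}$. For every $b:\Gamma^N\to[0,1]$, at most an $N^{-R/80}$ fraction of the relabelings have $\tilde{\mathbb E}[b\circ\omega]<-\eta$.*

**Proof.** Suppose that the set $\mathcal A$ of such relabelings is larger. Choose a maximal $U\subseteq[N]$ such that some value of $(\pi(v),\sigma_v)_{v\in U}$ has probability at least $N^{-0.95|U|}$ in $\mathcal A$. Let $\mathcal A'\subseteq\mathcal A$ consist of the relabelings with this value.

That value has unconditional probability at most $(e/N)^{|U|}$. Hence $|U|\le R/2$, and $\mathcal A'$ has density $\theta\ge N^{-R}$. By maximality, each value on any $k$ further vertices has probability at most $N^{-0.95k}$ in $\mathcal A'$. Put $F=\mathbb E_{\omega\in\mathcal A'}\,b\circ\omega$, so that $\tilde{\mathbb E}F<-\eta$.

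Let $p=R\ln N$ and $\Xi=p^m=N^{o(1)}$. Hypercontractivity [22, Chapter 9] shows that a $[0,1]$-valued function $f$ of mean $\mu$ on a power of $\Gamma$ satisfies

$$\sum_{|\chi|\le k}\hat f(\chi)^2\le\Xi^k\mu^{2-2/p}\le e^2\,\Xi^k\,(\mu+N^{-R})^2. \tag{9}$$

For $\alpha\in\Gamma^U$, let $F_\alpha$ be the restriction of $F$ to $z_U=\alpha$. Let $b_\alpha$ be the corresponding restriction of $b$ on $\pi(U)$. They have the same mean $\mu_\alpha$. Put $\bar\mu_\alpha=\mu_\alpha+N^{-R}$. With $\omega$ uniform in $\mathcal A'$ and $c_\pi(\chi)=\mathbb E[\chi(\sigma)\mid\pi]$, we have

$$\hat F_\alpha(\chi)=\mathbb E_\pi\big[c_\pi(\chi)\,\hat b_\alpha(\pi\chi)\big].$$

Let $\theta_\pi$ be the density of $\{\sigma:(\pi,\sigma)\in\mathcal A'\}$. Then $\mathbb E_\pi\theta_\pi^{-1}\le1/\theta$. Applying (9) to the indicator of this set, and then Jensen's inequality, gives

$$\mathbb E_\pi\sum_{|\chi|=k}c_\pi(\chi)^2\le\Xi^k\,\mathbb E_\pi\theta_\pi^{-2/p}\le e^2\,\Xi^k .$$

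For $|\chi|=k\le R$, each value of $\pi\chi$ has probability at most $(RqN^{-0.95})^k$. Applying (9) to $b_\alpha$ and using Cauchy–Schwarz, we get for $1\le k\le R$

$$\sum_{|\chi|=k}\hat F_\alpha(\chi)^2\le e^4\big(\Xi^2Rq\,N^{-0.95}\big)^k\bar\mu_\alpha^2. \tag{10}$$

Call a character $\chi$ supported outside $U$ *relevant* if $\tilde{\mathbb E}[1_{z_U=\alpha}\,\chi]\ne0$. Then $|\chi|\le R$. By Lemma 5.3(ii), each vertex of its support is within distance $L$ of another vertex of the support or of $U$. So a support of size $k$ can be listed with at most $k/2$ vertices that are not within distance $L$ of $U$ or of an earlier vertex. The number of relevant characters with $|\chi|=k$ is therefore at most

$$(2q)^kN^{k/2}(2RN^{1/10})^k\le N^{2k/3}.$$

By (10) and Cauchy–Schwarz, their coefficients $|\hat F_\alpha(\chi)|$ sum to at most $\bar\mu_\alpha N^{-k/10}$.

Let $P_\alpha=\tilde{\mathbb E}[1_{z_U=\alpha}]$. These numbers form a probability distribution. If $|\chi|\le R/2$, then $\tilde{\mathbb E}[1_{z_U=\alpha}\chi]$ is a true expectation, so its absolute value is at most $P_\alpha$. For larger $\chi$ its absolute value is at most $1$, since the indicator is a signed average of characters. Thus

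$$\tilde{\mathbb E}F\ge\sum_\alpha P_\alpha\big(\mu_\alpha-\bar\mu_\alpha/2\big)-4q^{R/2}N^{-R/20}\ge-N^{-R}-4q^{R/2}N^{-R/20}>-\eta,$$

a contradiction. $\square$

**Proof of Theorem 5.1.** Identify $qN$ of the vertices with $[N]\times\Gamma$. Each $z\in\Gamma^N$ defines an ordering $\tau_z$. Put $(v,a)$ in the block indexed by $z_va$, and order each block by $v$. Order the $q$ blocks as binary numbers, with coordinate $m$ most significant. The remaining vertices come last.

For distinct $u,v\in[N]$ and $t\in\Gamma$, define

$$\lambda_{u,v,t}(z)=1+\sum_{j=1}^m2^j\,1[(z_uz_vt)_j=-1].$$

If $j$ is the highest coordinate at which $z_uz_vt$ equals $-1$, then $(u,a)$ and $(v,at)$ lie in a common run of $2^j$ blocks. If there is no such coordinate, they lie in the same block. Hence

$$qN\lambda_{u,v,t}(z)-\sum_{a\in\Gamma}\big|\tau_z(u,a)-\tau_z(v,at)\big|\ge0. \tag{11}$$

List the left sides of (11), together with the slacks of the inequalities of $P$ at $x^{\tau_z}$, as nonnegative functions $b_1,\dots,b_J$ of $z$. Discard those that vanish identically. Scale each $b_i$ to have maximum $1$, attained at a point $z^i$. We have $J\le n^{r+2}\le N^{R/100}$. By Lemma 5.4, some relabeling $\omega=(\pi,\sigma)$ has $\tilde{\mathbb E}[b_i\circ\omega]\ge-\eta$ for all $i$. Define

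$$\mathcal L(f)=\frac{\tilde{\mathbb E}[f\circ\omega]+\eta\sum_if(z^i)}{1+\eta J}.$$

Then $\mathcal L(1)=1$ and $\mathcal L(b_i)\ge0$ for all $i$. The point $x=\mathcal L(z\mapsto x^{\tau_z})$ is an affine combination of the points $x^\tau$, so it satisfies all equations of $P$. Its slacks are nonnegative, so $x\in P$.

Let $G$ be the lift defined by the edges $\pi(u)\pi(v)$ with labels $\sigma_u\sigma_vs_{uv}$, for $uv\in E(H)$, together with the remaining vertices as isolated points. This lift is isomorphic to that of Lemma 5.2, so the optimum for $G$ is $\Omega(n^2)$.

For each of these $15N$ labeled edges, Lemma 5.3(i) gives $\tilde{\mathbb E}[\lambda\circ\omega]\le1+4qR/L$. Since $\eta J\le N^{-18}$, we get $\mathcal L(\lambda)\le2+4qR/L$. Applying $\mathcal L$ to (11) and summing over the edges shows that $x$ has value at most

$$15N\cdot qN\,(2+4qR/L)=O(n^2r/\log n).\qquad\square$$

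**Corollary 5.5** *Polyhedral relaxations of size at most $S(n)$ can achieve integrality gap $o(\log n)$ for minimum linear arrangement if and only if $\log S(n)/\log n\to\infty$.*

**Proof.** The program $(\mathrm{FP}_r)$ has $O(n^4)+n^{2r}$ inequalities. If the ratio tends to infinity, apply Theorem 4.1 with $r$ growing slowly enough. Otherwise Theorem 5.1 gives gap $\Omega(\log n)$ along a subsequence. $\square$

## 6 Further research

We have located the size at which the gap falls below $\log n$, but not the exact rate at which it falls. It would be interesting to know whether $\sqrt{\log r}$ can be replaced by $\log r$ in Theorems 4.1 and 4.2 when $r\le2^{\sqrt{\log n}}$.

Our upper bounds do not cover the other three objectives of [5]. For interval graph completion and pathwidth, one would want a version of Theorem 2.2 with values in the line, since Gaussian projection controls edge cuts but not vertex cuts. For cutwidth and pathwidth, one must also control every prefix of the ordering, perhaps by the carving method of [1]. Sparsest cut with general demands is another natural target.
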